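\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,bm,natbib,stmaryrd}
\usepackage[total={6.2in,8.75in}]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}

\title{Tensor Generalized Estimating Equations as Tensor Denoising:\\ Gaussian Images in Proportional Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longitudinal imaging studies often fit low rank tensor models whose number of parameters $p_e$ is comparable to the total number of scans $N$. The existing distribution theory for tensor generalized estimating equations (GEE) needs far fewer parameters. We characterize the distribution of the estimator for $C\log N\le p_e\le cN$, where $c$ is a small constant. We assume Gaussian images with a separable, well conditioned covariance, a fixed order and rank, a coefficient whose best low rank approximation is well separated and well conditioned, and a nondegenerate sub-Gaussian estimating function with bounded derivatives. The root near the population root can then be coupled with the best low rank approximation to a multiple of the true coefficient plus Gaussian noise. The mean squared distance between the two tensors is $O(1/N)$, while their sampling variance is of order $p_e/N$. For the identity link, the result allows more parameters than subjects. It also identifies the optimal working covariance among well conditioned ones, namely the error covariance plus a multiple of the temporal covariance of the images. For white matrix covariates this multiple is positive even when the model is correct. The proof turns Gordon's Gaussian comparison into a near equality in distribution for nondegenerate roots, and needs neither convexity nor an objective function.
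\end{abstract}

\section{Introduction}

Many studies of neurodegenerative disease scan each subject at several visits and record a clinical score each time. Relating the scores to the scans is a regression with a tensor predictor and correlated responses. \citet{Zhang2014} proposed tensor generalized estimating equations for this purpose. Their method joins the low rank regression of \citet{Zhou2013} to the working correlation of \citet{Liang1986}. With $n$ subjects, their asymptotic normality theorem requires the number of parameters $p_e$ to be $o(n^{1/3})$, as in the vector case \citep{Wang2011}.

Applications lie far outside this range. The Alzheimer's disease data of \citet{Zhang2014} have 88 subjects, and a rank one fit to a $32\times32\times32$ image already has 94 parameters. Their study of the working correlation uses $64\times64$ images and 50 to 150 subjects. At the smallest sample size, the correct correlation structure did little better than independence. Two questions follow. What is the distribution of the estimator when $p_e$ is proportional to the number of scans? Which working correlation should then be used?

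Later work on inference in low rank tensor regression, such as \citet{Xia2022} and \citet{Wen2023}, treats regimes in which the relative estimation error vanishes. In proportional dimension it does not vanish, and linearization is no longer adequate. Exact theories exist in that regime for robust and logistic regression \citep{ElKaroui2013,Donoho2016,Sur2019}. A general route for convex problems is the inequality of \citet{Gordon1985}, as developed by \citet{Stojnic2013} and \citet{Thrampoulidis2015}. \citet{Vilucchio2025} and \citet{Asgari2025} treat minimizers of nonconvex risks with vector covariates, and \citet{Berthier2020} describe message passing iterates with nonseparable denoisers. Tensor GEE combines three difficulties. Its parameter set is curved. The number of voxels can be a high power of the sample size. For a nonlinear link and a nondiagonal working correlation, the equations are in general not the gradient of any function.

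In this article we show that, for Gaussian images and under the conditions of Section~\ref{sec:conditions}, tensor GEE is equivalent to tensor denoising. If $\Pi$ denotes best rank $R$ approximation, $B_0$ the true coefficient and $G$ a Gaussian tensor, then
\[
\E\|\widehat B-\Pi(\lambda B_0+\tau G)\|^2\le C/N
\]
under a suitable coupling, provided that $p_e$ lies between a multiple of $\log N$ and a small multiple of the number of scans $N$. The link, the working correlation and the dependence within subjects enter only through the numbers $\lambda$ and $\tau$. The error over the whole tensor is of the same order as the variance of a single coefficient. The true tensor need not have low rank.

This result has two further parts. First, for the identity link it determines the best working covariance. It is the covariance between the response of a new subject and that subject's prediction error, and in general it is not the error covariance. \citet{Bean2013} found that dimension changes the optimal loss in robust regression. Here the loss is quadratic, and in a correct linear model the Gauss--Markov theorem would make the error covariance optimal in every dimension. The change comes from the low rank constraint.

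Second, the proof gives a comparison principle for roots of equations. Every function of a nondegenerate root satisfies an ultrahyperbolic equation in the Gaussian data. The comparison then follows from a Gaussian version of the mean value theorem of \citet{Asgeirsson1937}. The two fields being compared are Gordon's. Related ideas are that the expected Euler characteristic of a Gaussian excursion set depends only on the induced metric \citep{Adler2007}, and the Gaussian comparison for training dynamics of \citet{Panahi2026}.

Section~\ref{sec:model} defines the estimator and the denoising problem. Section~\ref{sec:theory} states the theory, Section~\ref{sec:example} works out the matrix case, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

\section{Tensor Estimating Equations and Denoising}\label{sec:model}

\subsection{Notations and Preliminaries}

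Subject $i=1,\dots,n$ has responses $Y_i\in\R^m$ and images $X_{ij}\in\R^{p_1\times\cdots\times p_D}$ at visits $j=1,\dots,m$, with $D\ge2$. Put $N=nm$ and $P=\prod_dp_d$. The vector of linear predictors is $\eta_i(B)=(\vect(B)\tp\vect X_{ij})_{j\le m}$.

Let $\cM$ be the set of tensors of CP rank at most $R$. Its elements are $\llbracket B_1,\dots,B_D\rrbracket=\sum_{k\le R}B_1^{(k)}\circ\cdots\circ B_D^{(k)}$, where $B_d^{(k)}$ is the $k$th column of $B_d\in\R^{p_d\times R}$. Near a tensor whose factor matrices have full column rank, $\cM$ is a manifold. Its dimension is $p_e=R(p_1+p_2-R)$ if $D=2$, and $p_e=R(\sum_dp_d-D+1)$ if $D>2$. We write $r=(p_e/N)^{1/2}$.

The images will have temporal covariance $K$ and spatial covariance $\Omega$. Tensors are measured by
\[
\langle A,B\rangle=\vect(A)\tp\Omega\vect(B),\qquad \|B\|^2=\langle B,B\rangle .
\]
The Euclidean norm is $|\cdot|$. Let $\Pi(A)$ be the point of $\cM$ nearest to $A$. A nearest point need not exist \citep{deSilva2008}, and we put $\Pi(A)=0$ if it does not exist or is not unique. Since $\cM$ is a cone,
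\begin{equation}\label{eq:cone}
\langle\Pi(A),A-\Pi(A)\rangle=0 .
\end{equation}

\subsection{Tensor Generalized Estimating Equations}

Given an estimating function $\psi(y,\eta)\in\R^m$, a tensor $B\in\cM$ is a root of the tensor GEE if
\begin{equation}\label{eq:gee}
\sum_{i=1}^n\eta_i(T)\tp\psi\{Y_i,\eta_i(B)\}=0\quad\text{for all $T$ tangent to $\cM$ at $B$.}
\end{equation}
A mean function $\mu$ and a working covariance $V(\eta)$ give
\begin{equation}\label{eq:psi}
\psi(y,\eta)=\operatorname{diag}\{\mu'(\eta)\}V(\eta)^{-1}\{y-\mu(\eta)\}.
\end{equation}
The tangent space is spanned by the derivatives with respect to the factor matrices. Thus \eqref{eq:gee} is the system of \citet{Zhang2014}, with a fixed working correlation and no vector covariates. Stating it on $\cM$ removes the scaling indeterminacy of the factors. We write $\dot\psi=\partial\psi/\partial\eta\tp$.

\subsection{The Denoising Problem}

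Let $\vect G\sim N(0,\Omega^{-1})$, and suppose that $\|B_0\|=1$. For $\lambda,\tau>0$ define $\widetilde B=\Pi(\lambda B_0+\tau G)$ and
\begin{equation}\label{eq:denoise}
\nu=\E\langle\widetilde B,B_0\rangle,\qquad
e^2=\E\|\widetilde B-\langle\widetilde B,B_0\rangle B_0\|^2,\qquad
\df=\tau^{-1}\E\langle\widetilde B,G\rangle .
\end{equation}
Next let $h_i\sim N(0,I_m)$ be independent of the data. For small $|\alpha|$, let $\eta_i\in\R^m$ solve
\[
\eta_i=\nu\,\eta_i(B_0)+eK^{1/2}h_i+\alpha K\psi(Y_i,\eta_i).
\]
With $\psi$ and $\dot\psi$ evaluated at $(Y_i,\eta_i)$, put
\begin{gather*}
\gamma=N^{-1}\sum_i\E\,\eta_i(B_0)\tp\psi,\qquad \sigma^2=N^{-1}\sum_i\E\,\psi\tp K\psi,\\
\beta=-N^{-1}\sum_i\E\tr\{K\dot\psi(I-\alpha K\dot\psi)^{-1}\}.
\end{gather*}
The \emph{calibration equations} for $(\lambda,\tau,\alpha)$ are
\begin{equation}\label{eq:cal}
\beta(\lambda-\nu)=\gamma,\qquad \beta\tau\sqrt N=\sigma,\qquad N\alpha\beta=\df .
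\end{equation}
They play the role of the three equations of \citet{Sur2019}. The tensor structure enters them only through \eqref{eq:denoise}.

\section{Theory}\label{sec:theory}

\subsection{Distribution in Proportional Dimension}\label{sec:conditions}

The following conditions involve one constant $L\ge1$.

\begin{enumerate}
\item[(A1)] The images are jointly Gaussian with mean zero, independent across subjects, and $\operatorname{cov}(\vect X_{ij},\vect X_{ik})=K_{jk}\Omega$. The eigenvalues of $K$ and $\Omega$ lie in $[1/L,L]$, and $\|B_0\|=1$.

\item[(A2)] There is a tensor $B_R\in\cM$ whose factor matrices have all $R$ singular values in $[1/L,L]$, such that
\[
\|B-B_0\|^2\ge\|B_R-B_0\|^2+L^{-1}\|B-B_R\|^2\quad\text{for all }B\in\cM .
\]

\item[(A3)] Subjects are independent and identically distributed, and $Y_i$ depends on the images only through $\eta_i(B_0)$. The function $\psi$ is smooth in $\eta$, with first and second derivatives bounded by $L$. The sub-Gaussian norm of $\psi(Y_i,0)$ is at most $L$.

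\item[(A4)] The function $\varphi(\lambda)=N^{-1}\sum_i\E\,\eta_i(B_R)\tp\psi\{Y_i,\lambda\eta_i(B_R)\}$ has a zero $\lambda_*\in[1/L,L]$ with $|\varphi'(\lambda_*)|\ge1/L$. At $\{Y_i,\lambda_*\eta_i(B_R)\}$, both $-m^{-1}\E\tr(K\dot\psi)$ and $m^{-1}\E\,\psi\tp K\psi$ are at least $1/L$.
\end{enumerate}
For the identity link, (A3) and (A4) can be replaced by the next condition, under which $\lambda_*=1$.
\begin{enumerate}
\item[(A3$^*$)] $Y_i=\eta_i(B_0)+\varepsilon_i$ and $\psi(y,\eta)=V^{-1}(y-\eta)$, where $V$ is symmetric with eigenvalues in $[1/L,L]$. The errors are independent of the images, and all statements are conditional on them. The matrix $\Sigma=n^{-1}\sum_i\varepsilon_i\varepsilon_i\tp$ has $m^{-1}\tr\Sigma\in[1/L,L]$.
\end{enumerate}

The normalization of $B_0$ in (A1) only moves a factor between $K$ and $\Omega$. The inequality in (A2) is automatic when $B_0=B_R$. For matrices with $\Omega=I$ it follows from a gap after the $R$th singular value, whatever the rank of $B_0$ (Section~\ref{sec:example}). Condition (A3) leaves the dependence among the responses of a subject free. It covers the logistic link with any fixed positive definite working correlation, if a positive constant is added to the working variances in \eqref{eq:psi}. In that example (A4) holds with $\lambda_*=1$ when $B_0=B_R$ and the mean given all images is correctly specified, because $-\dot\psi$ then has a positive definite conditional mean.

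Constants below depend only on $L$, $D$ and $R$, and under (A3) also on $m$. A solution of \eqref{eq:cal} is called \emph{regular} if
\begin{equation}\label{eq:regular}
|\lambda-\lambda_*|\le L_1r,\qquad L_1^{-1}\le\tau\sqrt N\le L_1,\qquad|\alpha|\le L_1r^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A1), (A2), and either (A3)--(A4) or (A3$^*$). For every sufficiently large constant $L_1$ there are $c,C>0$, depending also on $L_1$, such that the following hold when $C\log N\le p_e\le cN$.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-cp_e}$, \eqref{eq:gee} has exactly one root $\widehat B$ with $\|\widehat B-\lambda_*B_R\|\le L_1r$. Put $\widehat B=0$ otherwise.
\item[(ii)] The calibration equations have a regular solution.
\item[(iii)] For every regular solution there is a coupling of $\widehat B$ and $G$ with
\[
\E\|\widehat B-\Pi(\lambda B_0+\tau G)\|^2\le C/N .
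\]
\end{enumerate}
\end{theorem}

Under (A3$^*$) the constants do not depend on $m$. With enough visits, $p_e$ may therefore exceed the number of subjects by any factor.

The order $1/N$ cannot be improved in general. Take $D=2$, $p_2=R=m=1$ and least squares with Gaussian errors, with $p_e/N$ fixed. Then $\|\widehat B-B_0\|$ is, outside a negligible event, a multiple of a ratio $\chi_{p_e}/\chi_{N-p_e+1}$ of independent variables. Its standard deviation is of order $N^{-1/2}$, and asymptotically exceeds that of $\tau\|G\|$ by the factor $(1-p_e/N)^{-1/2}$.

The bound in (iii) is fine enough to describe individual coefficients.

\begin{corollary}\label{cor:normal}
In the setting of Theorem~\ref{thm:main}, let $A_1,\dots,A_{p_e}$ be any orthonormal basis of the tangent space at $B_R$. Let $m_l$ and $s_l$ be the mean and standard deviation of $\langle A_l,\widetilde B\rangle$. Let $\mathsf d_l$ be the bounded Lipschitz distance between the law of $(\langle A_l,\widehat B\rangle-m_l)/s_l$ and $N(0,1)$. Then $c\le Ns_l^2\le C$ and $\sum_{l=1}^{p_e}\mathsf d_l^2\le C$.
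\end{corollary}

Thus, at any given accuracy, all but a bounded number of the $p_e$ coordinates are approximately normal, with the mean and variance that they have in the denoising problem.

\subsection{The Optimal Working Covariance}

We now take the identity link and write $\widehat B_V$ for the estimator with working covariance $V$. With $\widetilde B=\Pi(B_0+\tau G)$, let $\df(\tau)$ be as in \eqref{eq:denoise} and put
\[
\cR(\tau)=\E\|\widetilde B-B_0\|^2,\qquad\kappa(\tau)=\E\langle B_0,B_0-\widetilde B\rangle .
\]

\begin{theorem}\label{thm:opt}
Assume (A1), (A2), (A3$^*$) and $C\log N\le p_e\le cN$, with $L_1$ sufficiently large.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-cp_e}$, $\widehat B_V$ is the unique global minimizer over $\cM$ of $\sum_i\{Y_i-\eta_i(B)\}\tp V^{-1}\{Y_i-\eta_i(B)\}$. With $M=(V+\alpha K)^{-1}$, the calibration equations reduce to $\lambda=1$ and
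\begin{equation}\label{eq:lin}
n\alpha\tr(MK)=\df(\tau),\qquad
n\tau^2=\frac{\tr[MKM\{\Sigma+\cR(\tau)K\}]}{\{\tr(MK)\}^2}.
\end{equation}
For a regular solution, $\E\|\widehat B_V-B_0\|^2=\cR(\tau)+O(N^{-1/2})$.
\item[(ii)] Suppose also that $\Sigma+\|B_0-B_R\|^2K$ has eigenvalues in $[2/L,L/2]$. The equation $n\tau^2\tr[\{\Sigma+\cR(\tau)K\}^{-1}K]=1$ has a smallest solution $\tau_{\opt}\ge L_1^{-1}N^{-1/2}$, and
\[
V_{\opt}=\Sigma+\kappa(\tau_{\opt})K
\]
has eigenvalues in $[1/L,L]$. For every $V$ allowed by (A3$^*$),
\[
\E\|\widehat B_V-B_0\|^2-\E\|\widehat B_{V_{\opt}}-B_0\|^2\ \ge\ c\,\frac{p_e}{N}\,\Delta(V)^2-\frac{C}{\sqrt N},
\]
where $\Delta(V)^2=m^{-1}\min_a\|V-aV_{\opt}\|_F^2$.
\end{enumerate}
\end{theorem}

When $p_e/N$ stays bounded away from zero, $V_{\opt}$ is thus asymptotically the unique best choice up to scale. The formula has a simple meaning. For a new subject with error covariance $\Sigma$ and prediction $\widehat Y=\eta(\widehat B_{V_{\opt}})$,
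\[
\E\{Y(Y-\widehat Y)\tp\}=\Sigma+\E\langle B_0,B_0-\widehat B_{V_{\opt}}\rangle K=V_{\opt}+O(N^{-1/2}).
\]
For an unbiased estimator this cross covariance is $\Sigma$, which is the classical rule.

\subsection{A Comparison Principle for Roots}

Let $\omega=(X,z,g,h)\in\R^{N\times k}\times\R\times\R^k\times\R^N$, a space of dimension $q$. For nonzero $w\in\R^k$ and $u\in\R^N$, define
\[
U_\omega(w,u)=u\tp Xw+z|u||w|+|u|\,g\tp w+|w|\,h\tp u .
\]
Consider a square system of equations in an unknown $x$ from an open subset of a Euclidean space,
\begin{equation}\label{eq:system}
F(x;\omega)=f(x)+S(x)\,\nabla U_\omega\{w(x),u(x)\}=0 .
\end{equation}
Here $f$, $S$, $w$ and $u$ are arbitrary smooth maps, and $w$ and $u$ do not vanish. For independent standard Gaussian $X,z,g,h$, put
\[
\omega_t=(\sqrt t\,X,\ \sqrt t\,z,\ \sqrt{1-t}\,g,\ \sqrt{1-t}\,h),\qquad0\le t\le1 .
\]
At $t=1$ the system contains a design matrix. At $t=0$ it contains only two Gaussian vectors.

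\begin{theorem}\label{thm:compare}
Let $\cG$ be a bounded open set on which \eqref{eq:system} has a continuous choice of roots $\hat x(\omega)$ with $\partial F/\partial x$ invertible. Give $\hat x$ a fixed value outside $\cG$. For every smooth $\phi$,
\begin{equation}\label{eq:pde}
(\Delta_X+\partial_z^2-\Delta_g-\Delta_h)\,\phi\{\hat x(\omega)\}=0\quad\text{on }\cG,
\end{equation}
where $\Delta$ is the Laplacian. Let $0<\varsigma\le1$ and $\pi_t=\Pr\{\operatorname{dist}(\omega_t,\cG^c)\le\varsigma\}$. Then, for an absolute constant $C$,
\[
d_{\rm TV}\{\hat x(\omega_1),\hat x(\omega_0)\}\le\pi_0+\pi_1+\frac{Cq^2}{\varsigma^2}\int_0^1\Bigl\{\frac{\pi_t}{t(1-t)}\Bigr\}^{1/2}dt .
\]
\end{theorem}

Gordon's inequality compares the optimal values of the same two fields in one direction. Theorem~\ref{thm:compare} compares the laws of the roots themselves, and \eqref{eq:system} need not come from an optimization problem.

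\section{An Example with Matrix Covariates}\label{sec:example}

Let $D=2$ and $\Omega=I$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $B_0$. If $s_{R+1}>0$, the truncated singular value decomposition $B_R$ is also a best approximation to $B_R+(s_R/s_{R+1})(B_0-B_R)$. Expanding the squares gives the inequality in (A2) with constant $1-s_{R+1}/s_R$.

Now let $B_0$ have a fixed rank, at least $R$, and fixed distinct nonzero singular values. Suppose that $\tau^2p_d\to x_d>0$, with $x_1x_2<s_R^4$. The limits for singular values and vectors in \citet{BGN2012}, in the form used by \citet{Gavish2014}, give
\[
\|\widetilde B\|^2\to\sum_{k\le R}\frac{(s_k^2+x_1)(s_k^2+x_2)}{s_k^2},\qquad
\langle B_0,\widetilde B\rangle\to\sum_{k\le R}\Bigl(s_k^2-\frac{x_1x_2}{s_k^2}\Bigr).
\]
These also hold in mean, since $\|\widetilde B\|$ is at most $\sqrt R$ times the operator norm of $B_0+\tau G$. Hence
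\begin{align*}
\cR&\to\sum_{k>R}s_k^2+\sum_{k\le R}\Bigl(x_1+x_2+\frac{3x_1x_2}{s_k^2}\Bigr),\\
\tau^2\df&\to\sum_{k\le R}\Bigl(x_1+x_2+\frac{2x_1x_2}{s_k^2}\Bigr),\qquad
\kappa\to\sum_{k>R}s_k^2+x_1x_2\sum_{k\le R}s_k^{-2}.
\end{align*}
Equations \eqref{eq:lin} are then explicit in the limit.

The first part of $\kappa$ is the approximation error. The second part is positive even if $B_0$ has rank $R$. Let $m$ and $K$ be fixed, let $p_1/N$ and $p_2/N$ tend to small positive constants, and let $\Sigma$ tend to a positive definite matrix that is not proportional to $K$. By Theorem~\ref{thm:opt}, the choice $V=\Sigma$ then has a strictly larger limiting risk than $V_{\opt}$.

For instance, take $K=I$ and an exchangeable $\Sigma$ with variance $v$ and correlation $\rho$. The best working correlation is exchangeable with parameter $\rho v/(v+\kappa)$. It moves toward independence as the sample gets smaller or the signal moves away from rank $R$. This agrees in direction with the simulations of \citet{Zhang2014}, although the theorem does not cover their particular sample sizes or their estimated correlations.

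\section{Discussions}\label{sec:discussion}

Under our conditions, a question about the distribution of tensor GEE becomes a question about low rank approximation in Gaussian noise, together with three scalar equations.

Several restrictions remain. The bound $c$ on $p_e/N$ is not explicit, and we do not find the largest ratio at which the equivalence holds. Gaussian images are essential to the proof of Theorem~\ref{thm:compare}. The bound on the derivatives of $\psi$ excludes the log link, and it excludes logistic GEE with a nondiagonal correlation and unmodified variances. We describe a root but not an algorithm that finds it. Finally, Corollary~\ref{cor:normal} and $V_{\opt}$ involve unknown quantities. Feasible confidence intervals and an estimated $V_{\opt}$ need further work.

\section*{Appendix: Technical Proofs}

\noindent\textbf{Outline of the proofs.}
We prove Theorem~\ref{thm:compare} first. Lemma~\ref{lem:geometry} describes $\cM$ locally, Lemma~\ref{lem:denoise} treats the denoiser, and Lemma~\ref{lem:population} treats the population equations. Lemma~\ref{lem:stable} gives a stable root along the whole path $\omega_t$. Theorem~\ref{thm:compare} then moves the problem to $t=0$, where the denoiser is an approximate root.

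\subsection*{Proof of Theorem~\ref{thm:compare}}

Write $U_\omega=\sum_a\omega_aU_a$ and $F=f+\sum_a\omega_aF_a$. Let $s_a=1$ for the coordinates of $(X,z)$ and $s_a=-1$ for those of $(g,h)$, and put $\Box=\sum_as_a\partial_a^2$. Direct multiplication gives
\[
\sum_as_aU_a(w,u)U_a(w',u')=(|u||u'|-u\tp u')(|w||w'|-w\tp w').
\]
Each factor is smooth, nonnegative and zero on the diagonal $(w,u)=(w',u')$. Hence all derivatives of the product up to order three vanish there. It follows that, for every $x$ and every coordinate $j$,
\begin{equation}\label{eq:null}
\sum_as_aF_aF_a\tp=0,\qquad\sum_as_a\frac{\partial F_a}{\partial x_j}F_a\tp=0 .
\end{equation}
By the implicit function theorem $\hat x$ is smooth on $\cG$. With $D$ denoting differentiation in $x$,
\[
\partial_a\hat x=-(DF)^{-1}F_a,\qquad
\partial_a^2\hat x=-(DF)^{-1}\{D^2F[\partial_a\hat x,\partial_a\hat x]+2(DF_a)\,\partial_a\hat x\}.
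\]
By \eqref{eq:null}, $\sum_as_a\partial_a\hat x\,\partial_a\hat x\tp=0$ and $\Box\hat x=0$. The chain rule gives \eqref{eq:pde}.

Let $\chi$ be the indicator of $\{\operatorname{dist}(\cdot,\cG^c)>\varsigma/2\}$, convolved in each coordinate with a smooth density of half width $\varsigma/(4\sqrt q)$. Then $\chi$ has compact support in $\cG$, and it equals one where the distance to $\cG^c$ exceeds $\varsigma$. Also $|\partial_a\chi|\le C\sqrt q/\varsigma$ and $|\partial_a^2\chi|\le Cq/\varsigma^2$. Let $\Phi=\phi\circ\hat x$ with $0\le\phi\le1$. By \eqref{eq:pde},
\[
\frac{d}{dt}\E(\chi\Phi)(\omega_t)=\tfrac12\E\,\Box(\chi\Phi)(\omega_t)
=\E\Bigl\{\sum_as_a\partial_a(\Phi\,\partial_a\chi)-\tfrac12\Phi\,\Box\chi\Bigr\}(\omega_t).
\]
Gaussian integration by parts replaces the outer $\partial_a$ by the factor $\omega_{t,a}/\operatorname{var}(\omega_{t,a})$. The derivatives of $\chi$ vanish outside an event of probability $\pi_t$. By the Cauchy--Schwarz inequality, the right side is at most $Cq^2\varsigma^{-2}[\pi_t/\{t(1-t)\}]^{1/2}$ in absolute value. Integrate over $t$, remove $\chi$ at both ends at a cost of $\pi_0+\pi_1$, and take the supremum over $\phi$. \qed

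\subsection*{Reduction and lemmas}

Write $p=p_e$, so that $r\sqrt N=\sqrt p$. We have $\sum_dp_d\le Dp$, and hence $P\le N^D$. An event is \emph{negligible} if its probability is at most $e^{-cp}$. Since $\|\Pi(A)\|\le\|A\|$ and $p\ge C\log N$, such an event contributes at most $N^{-2}$ to each expectation below. The constants $C_0,L_1,C_1,\delta,T$ are chosen in this order. The upper bound on $r$ and the multiple of $\log N$ are chosen last.

Identify $B$ with $b=\Omega^{1/2}\vect B$. Then $\|B\|=|b|$ and $G$ is standard Gaussian. Write $\eta_i(B)=K^{1/2}Z_ib$, and stack the $Z_i$ into a standard Gaussian $N\times P$ matrix $Z$. From now on, $\psi:\R^N\to\R^N$ is the map with blocks $\eta_i\mapsto K^{1/2}\psi(Y_i,K^{1/2}\eta_i)$. Put $Q=I-b_0b_0\tp$ and $\zeta=Zb_0$. Then $ZQ$ is independent of $(\zeta,\psi)$.

Under (A3$^*$) the blocks are $W(K^{-1/2}\varepsilon_i+\zeta_i-\eta_i)$, with $W=K^{1/2}V^{-1}K^{1/2}$. Rotating each subject's rows makes $W$ diagonal, so we may take blocks of size one. Here $\varphi(\lambda)=m^{-1}\tr(W)\,|b_R|^2(1-\lambda)$. The bounds in (A4), averaged over subjects, hold with $\lambda_*=1$ and another constant.

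In both cases the blocks are independent and of bounded size, and $\psi$ has bounded first and second derivatives on each. Let $h\sim N(0,I_N)$, and let $\eta=\nu\zeta+eh+\alpha\psi(\eta)$ and $u=\psi(\eta)$, with $\nu,e$ bounded and $|\alpha|$ small. Then
\begin{equation}\label{eq:moments}
\E\,\zeta\tp u=N\gamma,\qquad\E|u|^2=N\sigma^2,\qquad\E\,h\tp u=-Ne\beta,
\end{equation}
the last by Gaussian integration by parts. The derivative bounds make $\gamma,\sigma,\beta$ Lipschitz in $(\nu,e,\alpha)$. Each block $u_i$ is a fixed vector $a_i$ plus a vector of bounded sub-Gaussian norm, with $\sum_i|a_i|^2\le CN$. The Hoeffding and Bernstein inequalities therefore give the following fact.
\begin{equation}\label{eq:conc}
\parbox{5.3in}{The sums $\zeta\tp u$, $|u|^2$ and $h\tp u$ have variance at most $CN$. For $0<x\le1$, each deviates from its mean by $Nx$ with probability at most $Ce^{-cNx^2}$.}
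\end{equation}
The same holds for $\zeta'{}\tp u$, for any centered Gaussian $\zeta'$ with bounded variances such that the pairs $(\zeta_i',u_i)$ are independent. Put $b_*=\lambda_*b_R$. Let $\beta_*$ and $\sigma_*$ be the values of $\beta$ and $\sigma$ at $(b_0\tp b_*,|Qb_*|,0)$. They lie in $[c,C]$.

\begin{lemma}\label{lem:geometry}
There is a smooth bi-Lipschitz chart $b(\theta)$, $\theta\in\R^p$, $|\theta|<c$, with $b(0)=b_*$, which covers all points of $\cM$ within a constant distance of $b_*$. Its Jacobian $J=J(\theta)$ has singular values in $[c,C]$. There is a symmetric set $\cN\ni b_0$ of at most $e^{Cp}$ vectors of length at most $C$, whose convex hull contains $(b-b')/|b-b'|$ for all distinct $b,b'\in\cM$, and all derivatives of $b(\theta)$ of orders one to three in unit directions.
\end{lemma}

\begin{proof}
After a linear change of bounded condition number in each mode, we may suppose that the base tensor is $I=\sum_{k\le R}e_k\circ\cdots\circ e_k$, where the $e_k$ are coordinate vectors. We may also use the Frobenius norm. Let $B\in\cM$ be near $I$, and let $B^\circ$ be its leading $R\times\cdots\times R$ block. The matricizations of $B^\circ$ have singular values near one. So the mode $d$ column space of $B$ is the graph of a $(p_d-R)\times R$ matrix $E_d$, and $B$ is $B^\circ$ multiplied in each mode by $(I_R,E_d\tp)\tp$. The product of $E_d$ with the mode $d$ matricization of $B^\circ$ is a block of $B-I$. Thus $\|E_d\|_F\le C\|B-I\|_F$.

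The factor matrices of $B^\circ$ are invertible, so $B^\circ$ lies in the orbit of $I$ under $GL_R^D$. This orbit is semialgebraic and homogeneous, hence an embedded manifold. It depends only on $R$ and $D$. Its dimension is $R^2$ for $D=2$, and $DR^2-(D-1)R$ otherwise. A fixed chart of it, together with $E_1,\dots,E_D$, gives $b(\theta)$. At $\theta=0$ these groups of coordinates move disjoint blocks of $B$, so $J(0)$ is well conditioned. Each derivative of order at most three is a sum of boundedly many tensors of bounded norm and multilinear rank at most $R$. This proves the claims about the chart.

A tensor of multilinear rank at most $2R$ and norm at most one is a sum of $(2R)^D$ rank one tensors of norm at most one. The unit ball of $\R^{p_d}$ lies in twice the convex hull of a net of $5^{p_d}$ unit vectors. Take for $\cN$ the outer products of net points, multiplied by $\pm C$ and mapped back to the coordinates $b$, together with $\pm b_0$.
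\end{proof}

Put $\|a\|_*=\max_{v\in\cN}v\tp a\le C|a|$ and $J_*=J(0)$. Then
\begin{equation}\label{eq:dual}
|J(\theta)\tp a|\le\|a\|_*,\qquad|\{J(\theta)-J(\theta')\}\tp a|\le|\theta-\theta'|\,\|a\|_* .
\end{equation}
For large $C_0$, the complement of the convex set $\cD=\{G:\|G\|_*\le C_0\sqrt p\}$ is negligible. Let $H_0$ be the Hessian of $|b(\theta)-\lambda_*b_0|^2/2$ at zero. By (A2) and scaling, zero is a minimizer of this function and $H_0$ has eigenvalues in $[c,C]$.

\begin{lemma}\label{lem:denoise}
Let $\lambda$ and $\tau$ satisfy \eqref{eq:regular}. On $\cD$, and on any fixed multiple of $\cD$, the nearest point $\tilde b=\Pi(\lambda b_0+\tau G)$ exists, is unique, and satisfies $|\tilde b-\lambda b_R|\le2L\tau\|G\|_*$. It is smooth in the argument of $\Pi$. Its first derivative is $JH_G^{-1}J\tp$, where $H_G$ is symmetric with eigenvalues in $[c,C]$, and its second derivative is bounded. Moreover,
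\begin{equation}\label{eq:denconc}
\E(b_0\tp\tilde b-\nu)^2+\E(|Q\tilde b|-e)^2\le C/N,\qquad\E(G\tp\tilde b-\tau\,\df)^2\le C .
\end{equation}
\end{lemma}

\begin{proof}
Let $y=\lambda b_0+\tau G$. By (A2) and Lemma~\ref{lem:geometry}, every $b\in\cM$ has
\[
|b-y|^2-|\lambda b_R-y|^2\ge L^{-1}|b-\lambda b_R|^2-2\tau\|G\|_*\,|b-\lambda b_R| .
\]
So all points that compete with $\lambda b_R$ lie within the stated distance, and hence in a ball $|\theta|\le Cr$. There the Hessian $H_G$ of $|b(\theta)-y|^2/2$ is $H_0+O(r)$. Existence and uniqueness follow. The derivative bounds follow by implicit differentiation of $J\tp(b-y)=0$, since $\|b-y\|_*\le C$.

As functions of $G\in\cD$, the variables $b_0\tp\tilde b$ and $|Q\tilde b|$ are therefore $C\tau$-Lipschitz. The gradient of $G\tp\tilde b$ is $\tilde b+\tau JH_G^{-1}J\tp G$, which is bounded. Extend these three functions from $\cD$ with the same Lipschitz constants and apply the Gaussian Poincar\'e inequality. Since $\E(|Q\tilde b|-e)^2\le2\operatorname{var}|Q\tilde b|$, this gives \eqref{eq:denconc}.
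\end{proof}

Write $\nu_\theta=b_0\tp b(\theta)$ and $w=Qb(\theta)$. By Gaussian integration by parts, the population estimating function is
\begin{equation}\label{eq:pop}
\bar s(\theta)=N^{-1}J\tp\,\E\,Z\tp\psi(Zb)=J\tp(\gamma b_0-\beta w),
\end{equation}
where $\gamma$ and $\beta$ are evaluated at $(\nu_\theta,|w|,0)$. Its first two derivatives are bounded. Because $b_R\tp b_0=|b_R|^2$, at the point $b=\lambda b_R$ we also have
\begin{equation}\label{eq:ray}
\varphi(\lambda)=|b_R|^2\{\gamma-\beta(\lambda-\nu_\theta)\}.
\end{equation}

\begin{lemma}\label{lem:population}
We have $\bar s(0)=0$, and $H=-D\bar s(0)$ has a bounded inverse.
\end{lemma}

\begin{proof}
Write $\bar s=\beta J\tp(\lambda_*b_0-b)+kJ\tp b_0$, with $k=\gamma-\beta(\lambda_*-\nu_\theta)$. As expectations of smooth functions of $Zb$, both $\beta$ and $k$ have bounded gradients in $\theta$. By \eqref{eq:ray}, $k(0)=0$. Hence $\bar s(0)=0$ and $H=\beta_*H_0-J_*\tp b_0\nabla k\tp$.

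Let $J_*v=b_R$. The identity $J\tp(b-\lambda b_0)=0$ holds along the ray $b=\lambda b_R$. Differentiating it gives $H_0v=J_*\tp b_0$. So $H=H_0(\beta_*I-v\nabla k\tp)$. Differentiating \eqref{eq:ray} gives $\nabla k\tp v-\beta_*=\varphi'(\lambda_*)/|b_R|^2$. The Sherman--Morrison formula and (A4) finish the proof.
\end{proof}

We now embed the tensor GEE in a system of the form \eqref{eq:system}. The vector $g$ and the rows of $X$ lie in $b_0^\perp$. The unknown is $(\theta,\eta)$, and $u=\psi(\eta)$. Put $\bar u=u/|u|$ and $\bar w=w/|w|$, with $0/0=0$. Define
\begin{align*}
F_1&=\nu_\theta\zeta+Xw+|w|h+(z|w|+g\tp w)\bar u-\eta,\\
F_2&=J\tp\{(\zeta\tp u)b_0+X\tp u+|u|g+(z|u|+h\tp u)\bar w\}.
\end{align*}
At $\omega=(ZQ,0,0,0)$, the system $F_1=F_2=0$ is \eqref{eq:gee}. Let $\Theta=\{|\theta|\le C_1r\}$, with $C_1$ any sufficiently large constant.

\begin{lemma}\label{lem:stable}
There is a bounded open set $\cG$, depending on $(\zeta,\psi)$, with the following properties.
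\begin{enumerate}
\item[(a)] The event $\operatorname{dist}(\omega_t,\cG^c)\le N^{-C}$ is negligible, uniformly in $t$. So is the event $(ZQ,0,0,0)\notin\cG$.
\item[(b)] For $\omega\in\cG$ there is exactly one root $(\hat\theta,\hat\eta)$ in $\Theta\times\R^N$. It is nondegenerate and continuous in $\omega$. It has $w\ne0$, $u\ne0$ and $|b(\hat\theta)-b_*|\le L_1r$. For all $(\theta,\eta)\in\Theta\times\R^N$,
\begin{equation}\label{eq:stable}
|\theta-\hat\theta|\le C\{N^{-1/2}|F_1(\theta,\eta)|+N^{-1}|F_2(\theta,\eta)|\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the good set.} Let $A=[\zeta b_0\tp+X,\ h]$ and $\ell(\theta)=(b(\theta),|w|)\in\R^{P+1}$. Put
\[
\eta_*=A\ell(0),\qquad u_*=\psi(\eta_*),\qquad\Gamma_t(l)=N^{-1}\E\,A\tp\psi(Al).
\]
The expectation is over $(\zeta,\psi)$ and $\omega=\omega_t$. The first two derivatives of $\Gamma_t$ are bounded. Let $\cN_+$ consist of $\cN\times\{0\}$ and $(0,\pm1)$, and use it to define $\|\cdot\|_*$ on $\R^{P+1}$. The increment $\ell(\theta)-\ell(\theta')$ lies in $C|\theta-\theta'|$ times the convex hull of $\cN_+$.

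Choose a unit vector $o\perp b_0$ whose span contains $w(0)$. Let $Q_2$ be the projection on $\{b_0,o\}^\perp$, and define
\[
\cE_0=N^{-1}A\tp u_*-\Gamma_t(\ell(0)),\qquad\xi=N^{-1}Q_2(X\tp u_*+|u_*|g),\qquad\theta_0=H^{-1}J_*\tp\xi .
\]
Consider the following inequalities, for all $v,v'\in\cN_+$.
\begin{enumerate}
\item[(G1)] $|Av|\le C_0\sqrt N$, \ $\sum_i(|(Av)_i|-T)_+^2\le\delta^2N$, \ and
\[
|v\tp\{N^{-1}A\tp\dot\psi(\eta_*)A-D\Gamma_t(\ell(0))\}v'|\le\delta .
\]
\item[(G2)] $C_0^{-1}\le|u_*|/\sqrt N\le C_0$, \ $\|g\|_*\le C_0\sqrt p$, \ and $|z|+|g\tp o|\le\delta\sqrt p$.
\item[(G3)] The inner products of $\cE_0$ with $(b_0,0)$, $(o,0)$ and $(0,1)$ are at most $\delta r$ in size.
\item[(G4)] $\|\xi\|_*\le C_0r$ \ and \ $|w(0)+QJ_*\theta_0|\ge r/C_0$.
\end{enumerate}
We claim that $\omega_t$ satisfies them with a factor two to spare, outside a negligible event.

In (G1), the first quantity and the square root of the second are 1-Lipschitz functions of the Gaussian vector $Av$. The mean of the latter is at most $\delta\sqrt N/4$ for large $T$. The third quantity is a centered average of independent sub-exponential terms. A union bound over $e^{Cp}$ pairs proves (G1) when $r$ is small. Next, $\eta_*=\nu_0\zeta+|w(0)|(Xo+h)$, and $Xo+h$ is standard Gaussian for every $t$. So (G2) and (G3) follow from \eqref{eq:conc} and Gaussian tail bounds.

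Given $(\zeta,\psi,Xo,h)$, we have $\xi\sim N(0,|u_*|^2Q_2/N^2)$, and $|u_*|/\sqrt N$ is close to $\sigma_*$. This gives the first part of (G4). The matrix $QJ_*H^{-1}J_*\tp Q_2$ has at least $p-3$ singular values above $c$. Bounding the Gaussian density in those directions shows that the second part fails with conditional probability at most $(C/C_0)^{p-3}$. This proves the claim.

Let $\cG$ be the interior of the set of $\omega$ that have $|\omega|\le N^{D+1}$ and satisfy (G1)--(G4) for some $t$. When $|\zeta|$ and $|\psi(0)|$ are at most $C\sqrt N$, all quantities in (G1)--(G4) are $N^C$-Lipschitz on that ball. Setting $z=0$ preserves the inequalities. This proves (a).

In the remaining steps $\omega\in\cG$ is fixed, with a corresponding $t$. Constants may depend on $C_0$ and $C_1$ but not on $\delta$ or $T$, and we take $T\ge1$ and $r\le\delta/T$. For a map $f$ on $\Theta$ put
\[
[f]=r^{-1}\sup|f|+\operatorname{Lip}(f),
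\]
and define $[f]_*$ in the same way with $\|\cdot\|_*$. By \eqref{eq:dual}, $[J\tp f]\le C[f]_*$.

\emph{Step 2: eliminating $\eta$.} Let $k_1=z|w|+g\tp w$. By (G1) and (G2), $[A\ell-\eta_*]\le C\sqrt N$ and $[k_1]\le C\delta\sqrt N$. The map $\eta\mapsto A\ell+k_1\bar u$ therefore sends all of $\R^N$ into a ball $|\eta-\eta_*|\le Cr\sqrt N$. On twice that ball, $\bar u$ is $CN^{-1/2}$-Lipschitz by (G2), so the map is a contraction there. Thus $F_1=0$ has a unique solution $\eta(\theta)$, and
\begin{equation}\label{eq:eta}
[\eta-\eta_*]\le C\sqrt N,\qquad[\eta-A\ell]\le C\delta\sqrt N .
\end{equation}

\emph{Step 3: linearizing.} Put $\cE(\theta)=N^{-1}A\tp\psi(\eta(\theta))-\Gamma_t(\ell(\theta))$. We show that
\begin{equation}\label{eq:E}
[\cE-\cE_0]_*\le C\delta .
\end{equation}
Write $\psi(\eta)=u_*+\dot\psi(\eta_*)(\eta-\eta_*)+\psi_2(\eta)$. On the ball of Step 2, $\psi_2(\eta)-\psi_2(\eta')=\Xi(\eta-\eta')$. Here $\Xi$ is block diagonal, its blocks have operator norms $\|\Xi_i\|\le C$, and $\sum_i\|\Xi_i\|^2\le Cr^2N$. By (G1),
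\[
|\Xi\tp Av|\le CTr\sqrt N+C\delta\sqrt N\le C\delta\sqrt N\qquad(v\in\cN_+).
\]
Since $\psi_2(\eta_*)=0$, this and \eqref{eq:eta} give $[N^{-1}A\tp\psi_2]_*\le C\delta$.

In the linear term we make three replacements, each at a cost of $C\delta$ in $[\cdot]_*$. By \eqref{eq:eta}, replace $\eta-\eta_*$ with $A\{\ell-\ell(0)\}$. By (G1), replace $N^{-1}A\tp\dot\psi(\eta_*)A$ with $D\Gamma_t(\ell(0))$. By the bound on $D^2\Gamma_t$, replace the result with $\Gamma_t(\ell)-\Gamma_t(\ell(0))$. This proves \eqref{eq:E}.

Gaussian integration by parts gives
\[
\Gamma_t(\ell(\theta))=\bigl(\gamma b_0-t\beta w,\ -(1-t)\beta|w|\bigr),
\]
with $\gamma$ and $\beta$ as in \eqref{eq:pop}. Write $\cE=(\cE^{(1)},\cE^{(2)})\in\R^P\times\R$. The dependence on $t$ cancels in the leading term, and
\begin{equation}\label{eq:F2}
N^{-1}F_2(\theta,\eta(\theta))=\bar s(\theta)+J\tp\{\cE^{(1)}+|u|g/N\}+k_2J\tp\bar w,
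\end{equation}
where $k_2=\cE^{(2)}+z|u|/N$. By (G2), (G3), \eqref{eq:eta} and \eqref{eq:E},
\[
[k_2]\le C\delta,\qquad[\cE^{(1)}+|u|g/N-\xi]_*\le C\delta .
\]

\emph{Step 4: the root.} Let $\tilde s(\theta)$ be the right side of \eqref{eq:F2} with the last $\bar w$ replaced by $w/\max\{|w|,r/(4C_0)\}$. This changes \eqref{eq:F2} by at most $C\delta r$. The new factor is bounded and $C/r$-Lipschitz. Also $[\bar s+H\theta]\le Cr$ and $[(J-J_*)\tp\xi]\le Cr$. Hence
\[
[\tilde s+H(\theta-\theta_0)]\le C\delta .
\]
By (G4), $|\theta_0|/r$ is bounded in terms of $C_0$ alone, so $|\theta_0|\le C_1r/2$. For small $\delta$, the map $\theta\mapsto\theta+H^{-1}\tilde s(\theta)$ is a contraction of $\Theta$. Its fixed point $\hat\theta$ satisfies
\[
|\hat\theta-\theta_0|\le C\delta r,\qquad|\theta-\hat\theta|\le C|\tilde s(\theta)|\quad(\theta\in\Theta).
\]
Thus $|b(\hat\theta)-b_*|\le L_1r$, and $|w(\hat\theta)|\ge r/(2C_0)$ by (G4). Near $\hat\theta$ the modification has no effect, so $(\hat\theta,\eta(\hat\theta))$ is a root. It is nondegenerate, because $\partial F_1/\partial\eta$ and its Schur complement $N\,D\tilde s$ are invertible.

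Let $\varrho$ be the expression in braces in \eqref{eq:stable}. If $\varrho>\delta r$, then \eqref{eq:stable} holds with constant $2C_1/\delta$. Otherwise Step 2 gives $|\eta-\eta(\theta)|\le2|F_1|$. Since $F_2$ is $C\sqrt N$-Lipschitz in $\eta$, \eqref{eq:F2} has length at most $C\varrho$. Then $|\theta-\hat\theta|\le C\delta r$, so $|w(\theta)|\ge r/(4C_0)$. Hence $\tilde s(\theta)$ equals \eqref{eq:F2}, and $|\theta-\hat\theta|\le C\varrho$. This proves \eqref{eq:stable} and, with Step 2, uniqueness. Continuity follows from uniqueness and the implicit function theorem.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

Take $C_1$ so large that $b(\Theta)$ contains all points of $\cM$ within $L_1r$ of $b_*$, and contains $\tilde b$ for $G\in\cD$. Part (i) is then Lemma~\ref{lem:stable} at $(ZQ,0,0,0)$.

For (ii), consider the box \eqref{eq:regular}, with $\tau\sqrt N$ further restricted to $[\sigma_*/(2\beta_*),2\sigma_*/\beta_*]$. By Lemma~\ref{lem:denoise}, $(\nu,e)$ is within $Cr$ of $(\lambda b_0\tp b_R,\lambda|Qb_R|)$, and $|\df|=\tau^{-1}|\E\,G\tp(\tilde b-\lambda b_R)|\le Cp$. These constants do not depend on $L_1$. By \eqref{eq:ray}, once $L_1^2r\le1$,
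\[
|b_R|^2\{\gamma-\beta(\lambda-\nu)\}=\varphi'(\lambda_*)(\lambda-\lambda_*)+O(r),
\]
again with a constant free of $L_1$. Also $\sigma/\beta=\sigma_*/\beta_*+O(L_1r)$. Therefore
\[
(\lambda,\tau,\alpha)\mapsto\Bigl(\lambda-\frac{|b_R|^2\{\gamma-\beta(\lambda-\nu)\}}{\varphi'(\lambda_*)},\ \frac{\sigma}{\beta\sqrt N},\ \frac{\df}{N\beta}\Bigr)
\]
maps the box into itself for large $L_1$. It is continuous, since the quantities in \eqref{eq:denoise} are Gaussian integrals of functions of polynomial growth. Brouwer's theorem gives a regular solution.

For (iii), we pass from the estimator to the denoiser in three steps.

First, the root at $(ZQ,0,0,0)$, inserted in the system at $\omega_1=(ZQ,z,0,0)$, has $|F_1|\le C|z|$ and $|F_2|\le C\sqrt N|z|$. By \eqref{eq:stable}, its $\theta$ coordinate is within $C|z|/\sqrt N$ of $\hat\theta(\omega_1)$, outside a negligible event.

Second, apply Theorem~\ref{thm:compare} conditionally on $(\zeta,\psi)$, with $\varsigma=N^{-C}$, and average using Jensen's inequality. By Lemma~\ref{lem:stable}, the total variation distance between $\hat\theta(\omega_1)$ and $\hat\theta(\omega_0)$ is at most $N^Ce^{-cp}$. So they can be coupled to agree outside a negligible event.

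Third, let $\omega_0=(0,0,g,h)$, and put $G=g+g_0b_0$ with an independent $g_0\sim N(0,1)$. Take a regular solution. For $G\in\cD$ write $\tilde b=b(\tilde\theta)=\tilde\nu b_0+w$. Let $\tilde\eta=\nu\zeta+eh+\alpha u$, where $u=\psi(\tilde\eta)$. We evaluate the system at $(\tilde\theta,\tilde\eta)$. Using $J\tp(\lambda b_0+\tau G-\tilde b)=0$ and \eqref{eq:cal},
\begin{align*}
F_1={}&(\tilde\nu-\nu)\zeta+(|w|-e)h+\{G\tp\tilde b-\tau\,\df-g_0\tilde\nu-\alpha(|u|-\sigma\sqrt N)\}\bar u,\\
N^{-1}F_2={}&\{\zeta\tp u/N-\gamma+\beta(\tilde\nu-\nu)-\beta\tau g_0\}J\tp b_0+N^{-1}(|u|-\sigma\sqrt N)J\tp g\\
&+\{h\tp u/N+\beta e+\beta(|w|-e)\}J\tp\bar w .
\end{align*}
On $\cG$ we have $|\zeta|,|h|\le C\sqrt N$ and $|J\tp g|\le C\sqrt p$. By \eqref{eq:moments}, \eqref{eq:conc} and \eqref{eq:denconc}, both $N^{-1/2}|F_1|$ and $N^{-1}|F_2|$ have mean square at most $C/N$ on the event $\{\omega_0\in\cG,\,G\in\cD\}$. By \eqref{eq:stable}, so does $|\tilde\theta-\hat\theta(\omega_0)|$.

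Gluing the three couplings, and using that the chart is Lipschitz, proves (iii). \qed

\subsection*{Proof of Corollary~\ref{cor:normal}}

We use Theorem 2.2 of \citet{Chatterjee2009}. If $G$ is standard Gaussian, $f$ is twice continuously differentiable, and $f(G)$ has variance $s^2$ and a finite fourth moment, then the total variation distance from $f(G)$ to the normal law with the same mean and variance is at most
\[
2\sqrt5\,s^{-2}(\E|\nabla f|^4)^{1/4}(\E\|\nabla^2f\|_{\rm op}^4)^{1/4}.
\]

Let $a$ be a unit tangent vector, and put $f(G)=a\tp(\tilde b-\lambda b_R)/\tau$. The $\sqrt p$-neighborhood of $\cD$ lies in a fixed multiple of $\cD$. There Lemma~\ref{lem:denoise} gives $|f|\le C\sqrt p$, $|\nabla f|\le C$ and $\|\nabla^2f\|_{\rm op}\le C\tau$. It also gives $a\tp\nabla f=a\tp JH_G^{-1}J\tp a\ge c$.

Let $f_1$ be $f$ times a smooth function of $\operatorname{dist}(G,\cD)^2/p$ that equals one near zero and vanishes beyond one. Since $\cD$ is convex, $\nabla f_1$ is bounded and $Cp^{-1/2}$-Lipschitz. Moreover $c\le|\E\nabla f_1|^2\le\operatorname{var}f_1\le C$. After mollification, the cited bound puts $f_1(G)$ within $Cp^{-1/2}$ of normal. As $f=f_1$ outside a negligible event, we obtain $c\le Ns_l^2\le C$ and
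\[
\mathsf d_l\le Cp^{-1/2}+C\sqrt N\,\E|\langle A_l,\widehat B-\widetilde B\rangle| .
\]
Square, sum over $l$, and use Bessel's inequality and Theorem~\ref{thm:main}(iii). \qed

\subsection*{Proof of Theorem~\ref{thm:opt}}

Replace $V$ and $\Sigma$ by $K^{-1/2}VK^{-1/2}$ and $K^{-1/2}\Sigma K^{-1/2}$. We may then take $K=I$, and $\Delta(V)$ changes by a bounded factor.

(i) Let $b\in\cM$ and $v=b-b_R$. The criterion at $b$ minus its value at $b_R$ is $-v\tp Z\tp\dot\psi Zv-2v\tp Z\tp u_*$. By Lemma~\ref{lem:geometry}, and (G1), (G3) and (G4) at $t=1$, this is at least $N$ times
\[
(\beta_*-\delta)|v|^2-2\beta_*v\tp(b_0-b_R)-Cr|v|\ \ge\ (\beta_*/L-\delta)|v|^2-Cr|v| .
\]
The last inequality is (A2), and $C$ does not depend on $L_1$. So every competitor of $b_R$ lies within $L_1r$ of it. The minimum is attained inside the chart, and every minimizer is a root. It therefore equals $\widehat B_V$.

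In \eqref{eq:moments}, the block of subject $i$ is $u_i=M\{\varepsilon_i+(1-\nu)\zeta_i-eh_i\}$. Hence $\beta=m^{-1}\tr M$ and $\gamma=(1-\nu)\beta$, which gives $\lambda=1$. Since $(1-\nu)^2+e^2=\cR(\tau)$, we get $m\sigma^2=\tr(M^2\Sigma_\tau)$, where $\Sigma_\tau=\Sigma+\cR(\tau)I$. The other two calibration equations are now \eqref{eq:lin}. The risk formula follows from Theorem~\ref{thm:main}(iii).

(ii) By \eqref{eq:cone}, $\tau G\tp\tilde b=|\tilde b|^2-b_0\tp\tilde b$. Taking expectations gives the exact identity
\begin{equation}\label{eq:kappa}
\kappa(\tau)=\cR(\tau)-\tau^2\df(\tau).
\end{equation}
On the range \eqref{eq:regular}, both $\cR$ and $\kappa$ equal $|b_0-b_R|^2+O(r)$. So $\rho(\tau)=n\tau^2\tr\Sigma_\tau^{-1}$ is continuous and comparable to $N\tau^2$, with constants free of $L_1$. It is below one at the left end of that range and above one at the right end. Thus $\tau_{\opt}$ exists, and $V_{\opt}$ has the stated eigenvalue bounds.

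For $V=V_{\opt}$, take $\tau=\tau_{\opt}$ and $\alpha=\tau^2\df(\tau)$. By \eqref{eq:kappa}, $M=\Sigma_\tau^{-1}$, and both equations in \eqref{eq:lin} hold. This solution is regular for large $L_1$.

Now take any $V$ and a regular solution $(\tau,\alpha)$. Put $a=\tr M/\tr\Sigma_\tau^{-1}\in[c,C]$. Equations \eqref{eq:lin} give
\begin{equation}\label{eq:cs}
\|M\Sigma_\tau^{1/2}-a\Sigma_\tau^{-1/2}\|_F^2=\{\rho(\tau)-1\}\,a\tr M,\qquad a\alpha=\tau^2\df(\tau)/\rho(\tau).
\end{equation}
Hence $\rho(\tau)\ge1$, and so $x=N(\tau^2-\tau_{\opt}^2)$ lies in $[0,C]$. On $\cD$ we have $|\partial\tilde b/\partial\tau|\le C\sqrt p$. Therefore $\cR$, $\kappa$ and $\rho$ each change by at most $C(x+N^{-1})$ between $\tau_{\opt}$ and $\tau$. Multiplying the matrix in \eqref{eq:cs} by $M^{-1}$ on the left and $\Sigma_\tau^{1/2}$ on the right gives
\[
\|\Sigma_\tau-a(V+\alpha I)\|_F^2\le Cm(x+N^{-1}).
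\]
By \eqref{eq:kappa} and \eqref{eq:cs}, $\Sigma_\tau-a\alpha I=V_{\opt}+O(x+N^{-1})I$. Thus $\Delta(V)^2\le C(x+N^{-1})$.

Finally, $J\tp(\tilde b-b_0)=\tau J\tp G$ on $\cD$. Lemma~\ref{lem:denoise} and \eqref{eq:dual} give
\[
\frac{\partial}{\partial\tau}|\tilde b-b_0|^2=2\tau\,G\tp JH_G^{-1}J\tp G\ \ge\ c\tau\{|J_*\tp G|^2-Cr^2p\}.
\]
Since $\E|J_*\tp G|^2\ge cp$, integrating from $\tau_{\opt}$ to $\tau$ yields $\cR(\tau)-\cR(\tau_{\opt})\ge c\,px/N-N^{-1}$. Combining this with the bound on $\Delta(V)$ and the risk formula in (i) proves (ii). \qed

\end{document}
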